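Claude

*Autonomous unpublished manuscript*

*Article*

# When Do Stale Momentum Buffers Accelerate Clustered Federated Learning? A Sharp Criterion for Mixing Participation Schedules

**Abstract:** In clustered federated learning based on momentum gradient descent (CFL-MGD), the participating clients take $H$ local heavy-ball steps and then average their models and momentum buffers. Absent clients keep stale buffers. With full participation and exact gradients this is Polyak's method, which cannot accelerate on general smooth, strongly convex losses. We show that absence can remove this obstruction, and we determine when. Consider a cluster whose clients share such a loss, with condition number $\kappa$. Let the schedule select a fraction $q$ of them in every round, mix their buffers, and have a dispersion index $D$, which we define. If $HD>2q-1$, suitable constant parameters reach relative accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ rounds with exact gradients. If $HD<2q-1$, all constant parameters need $\Omega(\kappa)$ rounds in the worst case. The constants depend on $H$ and on the schedule, and equality is left open. For uniform sampling of at least two clients, acceleration holds below the participation rate $(H+1)/(H+2)$ and fails above it. Every mixing schedule with a fixed fraction $q<1/2$ accelerates. The positive result extends to stochastic gradients, with a noise term. It also extends to several unknown clusters under uniform sampling, given a warm start, accurate loss estimates and a slightly stronger condition on $q$.

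**Keywords:** acceleration; clusters; federated learning; momentum gradient descent; partial participation

## 1. Introduction

Federated learning (FL) trains models on data that stay with the clients, and communication rounds are one of its main costs. When the data are heterogeneous, clustered FL keeps one model for each group of similar clients [2,3]. To save rounds, Zhao et al. [1] added Polyak's momentum [4] to the clustering algorithm IFCA [2] and called the result CFL-MGD. For $L$-smooth, $\mu$-strongly convex losses, the natural target is to reduce the dependence on $\kappa=L/\mu$ from $\kappa$ to Nesterov's optimal order $\sqrt\kappa$ [5].

Reference [1] assumes full participation and gives the contraction factor $1-l\mu/(8L)$, where $l$ is the smallest cluster fraction. This order is already available without momentum, and a better analysis cannot improve it. With one cluster, full participation and exact gradients, CFL-MGD is the heavy-ball method, and Reference [6] proved that no constant tuning of that method accelerates.

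However, the CIFAR-10 experiments of [1] use only a tenth of the clients in each round. A returning client then resumes from an outdated buffer. We show that these stale buffers can supply the damping that the heavy-ball method lacks. For example, take four clients and one local step. Sampling two clients per round gives the order $\sqrt\kappa$. Sampling three or four gives at best the order $\kappa$.

Our contributions are the following. They assume that the clients of a cluster share one smooth, strongly convex loss, and that the step size and momentum coefficient are constant.

- We define a dispersion index $D$ for participation schedules. For mixing schedules with a fixed participating fraction $q$, we prove the accelerated rate when $HD>2q-1$ (Theorem 1). The result is global and allows finitely many clients, local steps and gradient noise.
- We prove that $\Omega(\kappa)$ rounds are necessary when $HD<2q-1$, starting from zero buffers, even if the parameters depend on the horizon (Theorem 2).
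- We transfer the accelerated rate to unknown clusters under uniform sampling, a warm start and accurate loss estimates (Theorem 3).
- We evaluate the criterion for uniform, round-robin, adversarial and Markovian schedules (Corollary 1).

Table 1 lists the main symbols.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $m$, $P$ | numbers of clients and of clusters |
| $H$, $T$ | local steps per round, number of rounds |
| $\eta$, $\beta$, $\alpha$ | step size, momentum coefficient, $\alpha=1-\beta$ |
| $M_t$, $q_t$ | cohort (set of participants) of round $t$, and its fraction of the clients |
| $\bar v$, $[v]_t$ | mean of $(v_i)$ over all clients, and over $M_t$ |
| $\lvert v\rvert_m$ | $(\frac1m\sum_i\lVert v_i\rVert^2)^{1/2}$ |
| $D$ | dispersion index |

Section 2 reviews earlier work. Sections 3 and 4 describe the algorithm and define $D$. Section 5 states the theorems, Section 6 applies them to specific schedules, and Section 7 concludes. The appendices complete the proofs.

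## 2. Related Work

### 2.1. FL and Data Heterogeneity

Reference [3] splits clients according to the similarity of their updates. Reference [2] assigns each client to the model of smallest loss, and our treatment of assignments follows its argument. References [7,8] analyze local momentum steps with averaged buffers. References [9–11] study the benefits and limits of momentum under heterogeneity. Reference [12] accelerates FL by using a Nesterov-type local method. Reference [13] observed that asynchronous gradients create an implicit momentum term.

Thus, neither the rate $\sqrt\kappa$ nor the idea that staleness changes the effective algorithm is new. To our knowledge, it was not known that the unmodified Polyak update attains this rate through partial participation, or where the boundary lies.

### 2.2. Momentum Method

Reference [14] proves a global, non-accelerated rate for the heavy-ball method. Reference [15] found a cycle for Polyak's tuning. Reference [6] excluded acceleration for all constant tunings, and Reference [16] did so in one dimension. Reference [17] studies exact worst-case rates of deterministic heavy-ball discretizations. Time-varying and randomized parameters are considered in [18,19], and Reference [20] obtains faster rates under additional hypotheses, including a bound on the initial error.

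Adding a difference of successive gradients is known to restore acceleration [21–23]. This explains the simplest case of our result. Take $H=1$ and uniform sampling, and replace the cohort's mean buffer by the mean over all clients. With $g_t=\nabla\phi(x_t)$, the algorithm becomes

$$x_{t+1}=x_t+(1-q\alpha)(x_t-x_{t-1})-\eta\big(g_t-(1-q)g_{t-1}\big).$$

At $q=1/2$ this has the form of the method in [23]. At $q=2/3$, its gradient correction is that of the triple momentum method [22] as $\kappa\to\infty$. We claim no novelty for this deterministic recursion. The actual algorithm has $m$ buffers, a time-varying schedule and, for $H>1$, different nonlinear trajectories within each round.

Our Lyapunov function uses cross terms of the kind found in [21]. Our lower bound borrows the use of regions of low curvature around the iterates from [6,15], and a chain of coordinates from [5].

## 3. Preliminaries

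The clients of cluster $p$ share a population loss $\phi_p$ with minimizer $x_p^*$ and minimum $\phi_p^*$. Except in Algorithm 1 and Theorem 3, we consider one cluster of $m$ clients and drop the index $p$. Before round $t=0,1,\dots$, the server holds a model $x_t$ and the clients hold buffers $u_t=(u_{t,i})_{i\le m}$, with $u_0=0$. A nonempty cohort $M_t$ is then selected. We write $\mathcal F_t$ for the history before this selection.

**Local updating.** Each $i\in M_t$ starts from $x_{i,0}=x_t$ and $u_{i,0}=u_{t,i}$. For $0\le j<H$, it computes

$$u_{i,j+1}=\beta u_{i,j}+\nabla\phi(x_{i,j})+\xi_{i,j},\qquad x_{i,j+1}=x_{i,j}-\eta u_{i,j+1},\tag{1}$$

where $\xi_{i,j}$ is the gradient noise. The round is omitted from the notation for local variables.

**Global aggregation.** The server sets

$$x_{t+1}=[x_{i,H}]_t,\qquad w_t=[u_{i,H}]_t.\tag{2}$$

The members of $M_t$ store $w_t$, and all other buffers are unchanged.

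Let $A_t$ be the orthogonal projection that replaces the entries in $M_t$ by their mean. Define the disagreement $d_t=u_t-\bar u_t\mathbf 1$, the impulse $J_t=w_t-[u_t]_t$, and $b_t=\mathbf 1_{M_t}-q_t\mathbf 1$. Then

$$\bar u_{t+1}=\bar u_t+q_tJ_t,\qquad d_{t+1}=A_td_t+b_tJ_t.\tag{3}$$

## 4. CFL-MGD Algorithm and Its Dispersion Index

Algorithm 1 is the model-averaging option of [1]. As described there, models are broadcast, while an averaged buffer is returned only to the clients that produced it. For cohorts of fixed size, the gradient-averaging option is the case $H=1$ with a rescaled step size.

> **Algorithm 1** CFL-MGD with model averaging [1].
>
> **Input:** $\eta,\beta,H$, initial models $x_{p,0}$ for $p\le P$, zero buffers.
>
> For $t=0,\dots,T-1$:
> 1. Select the participants and broadcast the $P$ models.
> 2. Each participant chooses the model of smallest estimated loss and runs (1) from that model and its own buffer.
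> 3. For each chosen model, apply (2) to the clients that chose it and send them the averaged buffer.
> 4. Leave all other models and buffers unchanged.

To record how an old impulse affects a later cohort, define for $\tau<t$

$$v_{t,\tau}=A_{t-1}\cdots A_{\tau+1}b_\tau,\qquad G(t,\tau)=[v_{t,\tau}]_t.$$

The entries of $v_{t,\tau}$ lie in $[-1,1]$ and sum to zero. By (3),

$$d_t=\sum_{\tau<t}v_{t,\tau}J_\tau,\qquad [d_t]_t=\sum_{\tau<t}G(t,\tau)J_\tau.\tag{4}$$

Let $q$ be the mean participating fraction. For a window $I$ of $B$ consecutive rounds, put

$$D(I)=\frac1B\Big(\sum_{t\in I}\big(1-q_t^2/q\big)+2\sum_{\tau,t\in I,\ \tau<t}G(t,\tau)\Big).\tag{5}$$

When $q_t\equiv q$, this number has a simple meaning. Fix the schedule and give a token to a uniformly random client. Whenever its holder participates, call the token active and pass it to a uniformly random member of the cohort. The token is active in each round with probability $q$, and its activities in rounds $\tau<t$ have covariance $qG(t,\tau)$. Hence $D(I)$ is the variance-to-mean ratio of the number of active rounds in $I$. In particular, $D(I)\ge0$.

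## 5. Theoretical Guarantees

We use the following assumptions, with a constant $K\ge1$.

**Assumption 1.** *(Loss): $\phi$ is $L$-smooth and $\mu$-strongly convex on a Euclidean space.*

**Assumption 2.** *(Noise): Each gradient estimate uses a fresh, independent batch. It is unbiased, and its variance is at most $\nu^2$.*

**Assumption 3.** *(Cohort size): Either (a) $q_t=q\ge1/K$ in every round, or (b) $M_t$ is independent of $\mathcal F_t$ and has a fixed permutation-invariant law, with $\mathbb Eq_t=q$ and $\mathbb E[1/q_t]\le K$.*

**Assumption 4.** *(Mixing): For all $t,k\ge0$ and all $v\in\mathbb R^m$ with $\bar v=0$,*
$$\mathbb E\big[|A_{t+k-1}\cdots A_tv|_m^2\mid\mathcal F_t\big]\le Ke^{-k/K}|v|_m^2.$$

**Definition 1.** *A schedule has* dispersion at least $D$ *if $\mathbb E[D(I)\mid\mathcal F_t]\ge D-K/B$ for every window $I=\{t,\dots,t+B-1\}$. It has* dispersion $D$ *if, in addition, $\mathbb E[D(I)\mid\mathcal F_t]\le D+K/B$ for every such window.*

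**Theorem 1.** *Suppose that Assumptions 1–4 hold and that the schedule has dispersion at least $D$, where*
$$HD\ge2q-1+\gamma,\qquad\gamma>0.$$
*There are $c,C>0$, depending only on $H,K,\gamma$, with the following property. Take $0<\eta\le c/L$ and $\beta=1-\sqrt{\eta\mu}$, and put $\Xi=\nu^2(1/m+\eta L\mathbf 1_{H>1})$. Then, for all $x_0$, all $T$ and all $\ell>0$,*

$$\mathbb E\,\phi(x_T)-\phi^*\le Ce^{-c\sqrt{\eta\mu}\,T}\big(\phi(x_0)-\phi^*\big)+C\sqrt{\eta/\mu}\;\Xi,\tag{6}$$

$$\mathbb P\Big(\max_{t\le T}\phi(x_t)-\phi^*\ge\ell\Big)\le\frac{C}{\ell}\big(\phi(x_0)-\phi^*+T\eta\,\Xi\big).\tag{7}$$

**Theorem 2.** *Suppose that Assumptions 3(a) and 4 hold and that the schedule has dispersion $D$, where*
$$HD\le2q-1-\gamma,\qquad\gamma>0.$$
*There is $c>0$, depending only on $H,K,\gamma$, with the following property. For all $0<\mu\le L$, $\eta>0$, $\beta\in[0,1]$ and $T\le c\kappa/\log^2(3m)$, there are a loss satisfying Assumption 1 and a point $x_0\ne x^*$ such that, with exact gradients,*

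$$\mathbb E\|x_T-x^*\|^2\ge\tfrac1{16}\|x_0-x^*\|^2.\tag{8}$$

*Moreover, fix $a\ge3$ and let $c$ also depend on $a$. If $T\le c\kappa^{1-2/a}/\log^2(3m)$, the instance can be chosen so that $\|x_T-x^*\|\ge\frac14\|x_0-x^*\|$ with probability at least $1/2$.*

**Remark 1.** *With exact gradients and $\eta=c/L$, Theorem 1 gives $O(\sqrt\kappa\log(1/\varepsilon))$ rounds. For fixed $H$, this is the optimal order of first-order methods [5]. For a fixed schedule, the order $\kappa$ in Theorem 2 is attained by $\beta=0$.*

For several clusters, let $m$ be the total number of clients, $m_p$ the size of cluster $p$, and $\Delta=\min_{p\ne p'}\|x_p^*-x_{p'}^*\|$.

**Theorem 3.** *Let every cluster satisfy Assumptions 1 and 2, and let $qm$ clients be sampled uniformly and independently in each round. Suppose that, for every $p$,*
$$qm_p\ge2,\qquad(H+2)(1-q)(1-1/m_p)\ge1+\gamma,\qquad\gamma>0.$$
*Suppose that each loss estimate uses fresh data and errs by more than $\mu\Delta^2/8$ with probability at most $\delta$. Choose $\eta,\beta$ as in Theorem 1, with constants depending only on $H,q,\gamma$, and let $\Xi_p$ be $\Xi$ with $m_p$ in place of $m$. Then there is an event $\mathcal A$ with*

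$$\mathbb P(\mathcal A^c)\le qmPT\delta+\frac{C}{\mu\Delta^2}\sum_p\big(\phi_p(x_{p,0})-\phi_p^*+T\eta\,\Xi_p\big)$$

*such that Algorithm 1 satisfies, for every $p$,*

$$\mathbb E\big[\mathbf 1_{\mathcal A}(\phi_p(x_{p,T})-\phi_p^*)\big]\le Ce^{-c\sqrt{\eta\mu}\,T}\big(\phi_p(x_{p,0})-\phi_p^*\big)+C\sqrt{\eta/\mu}\;\Xi_p.$$

**Remark 2.** *Take $H=1$, $\eta=c/L$ and $T\asymp\sqrt\kappa\log(1/\varepsilon)$. As in [1], split each client's $n$ samples into $2T$ batches, and let one sample have gradient variance at most $v^2$. The noise term is then $O(v^2\log(1/\varepsilon)/(\mu m_pn))$. Theorem 3 is informative when $qmPT\delta$ is small, which asks more of the loss estimates than [1,2] do.*

We prove Theorems 1 and 3 in Appendix B and Theorem 2 in Appendix C. The positive results rest on two lemmas.

Replacing $\phi,u,\xi$ by $\eta\phi,\eta u,\eta\xi$, we may take $\eta=1$. In this *normalized form*, $L,\mu,\nu$ stand for $\eta L,\eta\mu,\eta\nu$. We also take $x^*=0$ and $\phi^*=0$. Write $g_t=\nabla\phi(x_t)$ and $g_{i,j}=\nabla\phi(x_{i,j})$, and define

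$$E_t=\phi(x_t)+\langle g_t,\bar u_t\rangle+\frac{\|\bar u_t\|^2}{2q},\qquad R_t=\Big[\sum_{j=1}^{H-1}\|g_{i,j}-g_{i,j-1}\|^2+\|g_{t+1}-g_{i,H-1}\|^2\Big]_t.$$

**Lemma 1.** *In normalized form, $E_{t+1}-E_t\le Q_1(t)+Q_2(t)-R_t/(2L)$, where*

$$Q_1(t)=\Big\langle\frac{q_t}qJ_t-\sum_{j=0}^{H-1}[g_{i,j}]_t,\ \bar u_t\Big\rangle,$$

$$Q_2(t)=\frac{q_t^2}{2q}\|J_t\|^2-\sum_{j=1}^{H-1}\big[\langle g_{i,j},u_{i,j}-\bar u_t\rangle\big]_t-\big\langle g_{t+1},[d_t]_t+(1-q_t)J_t\big\rangle.$$

**Proof of Lemma 1.** A convex, $L$-smooth function satisfies ([5], Theorem 2.1.5)

$$\phi(y')\le\phi(y)+\langle\nabla\phi(y'),y'-y\rangle-\frac1{2L}\|\nabla\phi(y')-\nabla\phi(y)\|^2.$$

Apply this along the path $x_{i,0},\dots,x_{i,H-1},x_{t+1}$ and average over $M_t$. Since $[x_{t+1}-x_{i,H-1}]_t=-w_t$, we obtain

$$\phi(x_{t+1})+\langle g_{t+1},w_t\rangle\le\phi(x_t)-\sum_{j=1}^{H-1}[\langle g_{i,j},u_{i,j}\rangle]_t-\frac{R_t}{2L}.$$

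Substitute $w_t=\bar u_{t+1}+[d_t]_t+(1-q_t)J_t$, and expand $\|\bar u_{t+1}\|^2$ by (3). □

For $\alpha=\sqrt\mu$, our Lyapunov function is

$$V_t=E_t+|d_t|_m^2-\frac\alpha8\langle x_t,\bar u_t\rangle.$$

We have $\|g_t\|^2\le2L\phi(x_t)$ and $\alpha^2\|x_t\|^2\le2\phi(x_t)$. Hence, for $L\le1/64$,

$$\tfrac34U_t\le V_t\le\tfrac54U_t,\qquad U_t=\phi(x_t)+\frac{\|\bar u_t\|^2}{2q}+|d_t|_m^2.\tag{9}$$

**Lemma 2.** *Under the hypotheses of Theorem 1 on the loss, noise and schedule, there are $B,c,C$ depending only on $H,K,\gamma$ such that, in normalized form with $L\le c$ and $\alpha=\sqrt\mu$,*

$$\mathbb E[V_{t+B}\mid\mathcal F_t]\le(1-c\alpha)V_t+C\Xi,\qquad\mathbb E[V_{t+k}\mid\mathcal F_t]\le C(V_t+\Xi)\quad(0\le k<B).$$

Appendix A proves Lemma 2 by summing Lemma 1 over a window.

## 6. Schedules and Analysis

We call a schedule *accelerated* if Theorem 1 applies to it and *slow* if Theorem 2 applies. A family of cohorts is *connected* if any two clients are linked by a chain of overlapping cohorts in the family.

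**Corollary 1.** *Consider one cluster and cohorts of fixed size $qm\ge2$.*

1. *Independent uniform sampling has $D=1-q$, with $K=2/q$. It is accelerated for $q<\frac{H+1}{H+2}$ and slow for $q>\frac{H+1}{H+2}$.*
2. *Every mixing schedule has dispersion at least $(1-q)\max\{2q-1,0\}$. It is accelerated if $q<\frac12$ or $\frac12<q<1-\frac1H$. This includes every adversarial schedule whose cohorts are connected within each window of some fixed length.*
3. *For $q>\frac12$, the round-robin schedule $M_t=\{tqm+1,\dots,(t+1)qm\}\bmod m$ has $D=(1-q)(2q-1)$. It is slow for $q>\max\{\frac12,1-\frac1H\}$.*
4. *Let $M_t$ be a function of a finite irreducible Markov chain that is independent of the data, and let the possible cohorts be connected. Then the schedule mixes and has a dispersion. If the cohort is kept with probability $\pi<1$ and otherwise redrawn uniformly, then $D=(1-q)\frac{1+\pi}{1-\pi}$.*

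Parts 2 and 3 show that round robin has the least dispersion among mixing schedules with $q>1/2$. By part 4, a single absent client per round is enough for acceleration if the absences last long enough.

**Proof of Corollary 1.** (1) The variance formula for sampling without replacement gives, for $\bar v=0$,

$$\mathbb E|A_tv|_m^2=\Big(1-\frac{qm-1}{m-1}\Big)|v|_m^2\le(1-q/2)|v|_m^2.\tag{10}$$

Also, $\mathbb E[G(t,\tau)\mid\mathcal F_t]=0$. Thus $D=1-q$.

(2) A product of orthogonal projections preserves the norm of $v$ only if every factor fixes $v$. For connected cohorts, this forces $v$ to be constant. There are finitely many products of a given length, so connected windows give Assumption 4.

Now take any mixing schedule and number the rounds of $I$ from $0$. Let $z_0=0$, $z_{t+1}=A_tz_t+b_t$ and $\zeta_t=[z_t]_t=\sum_{0\le\tau<t}G(t,\tau)$. If $S_t$ is the variance of $z_t$ within $M_t$, then

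$$|z_{t+1}|_m^2=|z_t|_m^2-qS_t+q(1-q+2\zeta_t).$$

Hence $BD(I)\ge\sum_tS_t\ge0$, which settles $q\le1/2$ and $q=1$.

Let $1/2<q<1$ and $t\ge1$. At least a fraction $(2q-1)/q$ of $M_t$ belongs to $M_{t-1}$, where $z_t$ equals $\zeta_{t-1}+1-q$. Cantelli's inequality gives

$$S_t\ge\frac{2q-1}{1-q}(1-q+\zeta_{t-1}-\zeta_t)^2\ge(2q-1)\big(1-q+2\zeta_{t-1}-2\zeta_t\big).$$

The sum telescopes, and mixing bounds the conditional expectation of $|\zeta_{B-1}|$ independently of $B$. The claim follows after enlarging $K$.

(3) Two consecutive cohorts overlap and cover all clients, so the schedule mixes. The cohort $M_t$ contains the complement of $M_{t-1}$, and $z_t$ sums to zero. Hence

$$\zeta_t=-\frac{1-q}q(\zeta_{t-1}+1-q).$$

This converges geometrically to $-(1-q)^2$, so $D=1-q-2(1-q)^2$.

(4) From any state, the chain visits all states within a fixed time with probability at least $1/2$. Mixing follows as in (2). Therefore, the expectation of $\sum_{t>\tau}G(t,\tau)$, given the state at time $\tau$, converges geometrically to a function of that state. Expected partial sums of a function of a finite irreducible chain differ from their stationary values by $O(1)$. This gives Definition 1.

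In the stated example, $G(t,\tau)=1-q$ if no redraw has occurred since round $\tau$. Otherwise it equals its value at the last redraw, which has mean zero. Thus $\mathbb EG(t,\tau)=(1-q)\pi^{t-\tau}$, and the formula for $D$ follows. □

## 7. Conclusions

For mixing schedules with fixed cohort size and dispersion $D$, the sign of $HD-(2q-1)$ decides whether the best constant tuning of CFL-MGD has order $\sqrt\kappa$ or $\kappa$. The full-participation setting analyzed in [1] is on the slow side, while its experimental participation rate of $0.1$ is on the accelerated side. Sending the newest buffer to every returning client would destroy the gain, because with exact gradients it restores the ordinary heavy-ball method.

We have not treated the equality $HD=2q-1$, schedules that do not mix, different losses within a cluster, or non-convex losses. The lower bound is proved only for cohorts of fixed size.

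## Appendix A. Proof of Lemma 2

Condition on the history before the window, and renumber its rounds as $I=\{0,\dots,B-1\}$. The buffers at its start are arbitrary. Constants $C$ depend only on $H,K$, while constants $C_B$ may also depend on $B$. Both cases of Assumption 3 give $1/q\le K$. Put

$$g=g_0,\qquad\bar u=\bar u_0,\qquad R=\mathbb E\sum_{t\in I}R_t,\qquad\nu_H=\nu\mathbf 1_{H>1},$$

$$X^2=\|g\|^2+|d_0|_m^2,\qquad Z^2=R+\alpha^2\|\bar u\|^2+\alpha^2X^2+\nu^2/m.$$

These are finite by Assumptions 1 and 2. We write $\mathrm{Err}$ for any quantity bounded by

$$C_B\big(XZ+Z^2+\sqrt R\,\nu_H+L\nu_H^2\big).$$

Let $\|\cdot\|_*$ denote the root mean square over the randomness and, for local variables, over $i\in M_t$. Put

$$F_{i,j}=u_{i,j+1}-u_{i,j}=g_{i,j}+\xi_{i,j}-\alpha u_{i,j}.$$

Throughout the window, the following bounds hold:

$$\|g_{i,j}-g\|_*,\ \|g_{t+1}-g\|_*\le C_B\sqrt R\qquad(j<H),\tag{A1}$$

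$$\|[F_{i,j}]_t-g\|_*\le C_BZ,\tag{A2}$$

$$\|\bar u_t-\bar u\|_*,\ \big\||d_t|_m\big\|_*,\ \|[u_{i,j}]_t-\bar u\|_*\le C_B(X+Z),\tag{A3}$$

$$\|u_{i,j}-\bar u_t\|_*\le C_B(X+Z+\nu).\tag{A4}$$

Bound (A1) is the triangle inequality. Assumptions 2 and 3 give

$$\mathbb E\big[\|d_{t,i}\|^2\big]_t\le K\,\mathbb E|d_t|_m^2,\qquad\|[\xi_{i,j}]_t\|_*^2\le K\nu^2/m.$$

Bounds (A2) and (A3) now follow by joint induction on the steps. Bound (A2) at earlier steps gives (A3), through (3) and $[u_{i,j}]_t=\bar u_t+[d_t]_t+\sum_{l<j}[F_{i,l}]_t$. Bound (A3) and the formula for $F_{i,j}$ then give (A2) at the current step. Finally, (A4) follows from (1).

**Bound on $Q_1$.** We have

$$Q_1(t)=\Big(\frac{q_t}q-1\Big)\sum_j\langle[g_{i,j}]_t,\bar u_t\rangle+\frac{q_t}q\sum_j\langle[\xi_{i,j}-\alpha u_{i,j}]_t,\bar u_t\rangle.$$

The first term vanishes under Assumption 3(a). Under 3(b), the expected local gradients of client $i$, given $\mathcal F_t$, do not depend on the cohort. For every fixed array $v$, symmetry gives $\mathbb E[v]_t=\bar v$ and $\mathbb E(q_t[v]_t)=q\bar v$. So the first term has mean zero. The noise term also has mean zero. By (A3) and $\alpha(\|\bar u\|+X+Z)\le3Z$,

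$$\mathbb E\sum_{t\in I}Q_1(t)\le-\alpha BH\|\bar u\|^2+\mathrm{Err}.\tag{A5}$$

**Bound on $Q_2$.** First replace $g_{i,j}$ and $g_{t+1}$ by $g$. Then replace each $[F_{i,j}]_t$ by $g$. By (A1)–(A4), these changes cost $\mathrm{Err}$, and (A4) is needed only when $H>1$. Hence

$$\mathbb EQ_2(t)\le\|g\|^2\,\mathbb E\Big[\frac{H^2q_t^2}{2q}-\frac{H(H-1)}2-H(1-q_t)\Big]-H\,\mathbb E\langle g,[d_t]_t\rangle+\mathrm{Err}.$$

By (3),

$$d_t=A_{t-1}\cdots A_0d_0+H\sum_{0\le\tau<t}v_{t,\tau}\,g+\sum_{0\le\tau<t}v_{t,\tau}(J_\tau-Hg).\tag{A6}$$

The cohort mean of the first term has $\|\cdot\|_*$-norm at most $Ke^{-t/2K}|d_0|_m$. The cohort mean of the last term has norm at most $C_BZ$. The middle term produces the double sum in (5). Therefore,

$$\begin{aligned}\mathbb E\sum_{t\in I}Q_2(t)&\le-\frac{BH}2\big(H\,\mathbb ED(I)+1-2q\big)\|g\|^2+C\|g\|\,|d_0|_m+\mathrm{Err}\\&\le\Big(C-\frac{BH\gamma}2\Big)\|g\|^2+\frac18|d_0|_m^2+\mathrm{Err}.\end{aligned}\tag{A7}$$

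**Bound on the disagreement.** Mixing and the triangle inequality give $\mathbb E|\sum_{0\le\tau<B}v_{B,\tau}|_m^2\le C$. If $3Ke^{-B/K}\le1/8$, then (A6) yields

$$\mathbb E|d_B|_m^2\le\tfrac18|d_0|_m^2+C\|g\|^2+\mathrm{Err}.\tag{A8}$$

The constants $C$ in (A7) and (A8) do not depend on $B$. We now fix $B$ so large that (A8) holds and the total coefficient of $\|g\|^2$ in these two bounds is at most $-3/4$.

**Bound on the cross term.** Smoothness and $\phi(y)\le\langle\nabla\phi(y),y\rangle$ imply

$$\langle x_0,\nabla\phi(y)\rangle\ge\phi(x_0)-\tfrac L2\|y-x_0\|^2.$$

For $j<H$, (A3) and (A4) give $\|x_{i,j}-x_0\|_*\le C_B(\|\bar u\|+X+Z+\nu_H)$. Since $\bar u_B-\bar u=\sum_{t,j}q_t[F_{i,j}]_t$ and $\alpha\|x_0\|\le\sqrt{2\phi(x_0)}$,

$$\begin{aligned}\mathbb E\langle x_0,\bar u_B-\bar u\rangle\ge{}&qBH\phi(x_0)-C_BL(\|\bar u\|+X+Z+\nu_H)^2\\&-\sqrt{2\phi(x_0)}\,\big(qBH\|\bar u\|+C_B(X+Z)\big).\end{aligned}$$

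By (A3), we also have

$$\mathbb E\langle x_B-x_0,\bar u_B\rangle\ge-\tfrac32BH\|\bar u\|^2-C_B(X+Z)^2.$$

For small $L$, Young's inequality now gives

$$\mathbb E\langle x_B,\bar u_B\rangle-\langle x_0,\bar u\rangle\ge BH\Big(\frac q2\phi(x_0)-4\|\bar u\|^2\Big)-C_B(X^2+Z^2+L\nu_H^2).\tag{A9}$$

**Combination.** Since $\alpha X^2\le XZ$, Lemma 1, (A5) and (A7)–(A9) give

$$\mathbb EV_B-V_0\le-\frac34X^2-\frac R{2L}-\frac{\alpha BH}{16}\big(q\phi(x_0)+8\|\bar u\|^2\big)+\mathrm{Err}.$$

Young's inequality gives $\mathrm{Err}\le X^2/4+R/(4L)+C_B(Z^2+L\nu_H^2)$. Because $\alpha\le\sqrt L$, a sufficiently small $L$ ensures

$$C_BZ^2\le\frac{X^2}4+\frac R{8L}+\frac{\alpha BH}4\|\bar u\|^2+\frac{C_B\nu^2}m.$$

With (9), we conclude that

$$\mathbb EV_B+\frac R{8L}\le(1-c\alpha)V_0+C_B\Xi.$$

This proves the first claim. It also bounds $R$, so $X^2+Z^2\le C_B(V_0+\Xi)$. The second claim follows from (A3), (9) and $\phi(x_k)\le2\phi(x_0)+L\|x_k-x_0\|^2$. □

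## Appendix B. Proofs of Theorems 1 and 3

**Proof of Theorem 1.** Work in normalized form, where $V_0=\phi(x_0)$. Iterating Lemma 2 gives

$$\mathbb EV_T\le Ce^{-c\alpha T}V_0+C\Xi/\alpha.$$

For each $k<B$, the sequence $V_{k+jB}+C(T-j)\Xi$, $0\le j\le T$, is a nonnegative supermartingale. Its initial expectation is at most $C(V_0+T\Xi)$ for $T\ge1$. Apply the maximal inequality to these $B$ sequences. Using (9) and undoing the normalization gives (6) and (7). □

**Proof of Theorem 3.** First run the algorithm with the true cluster labels. Fix $p$, and let $s$ be the number of its clients sampled in a round. Delete the rounds with $s=0$, in which this cluster does not change. The remaining cohorts are independent and permutation invariant, with mean fraction $q_p\ge q$.

Chebyshev's inequality gives $\mathbb P(s\le qm_p/2)\le4/(qm_p)$. As $\mathbb P(s>0)\ge q$, it follows that $\mathbb E[m_p/s\mid s>0]\le6/q^2$. Formula (10), averaged over the cohort size, gives a contraction factor at most $1-q/2$. So Assumptions 3(b) and 4 hold with $K=6/q^2$. Since $G$ has conditional mean zero, the dispersion is

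$$D_p=\frac{\mathbb E[s(m_p-s)]}{m_p\,\mathbb Es}=\frac{m_p-1}{m_p}\cdot\frac{m-qm}{m-1}\ge\Big(1-\frac1{m_p}\Big)(1-q).$$

Jensen's inequality gives $q_p\le1-D_p$. Thus $HD_p+1-2q_p\ge(H+2)D_p-1\ge\gamma$, and Theorem 1 applies.

The number of retained rounds among the first $T$ is binomial, with success probability at least $q$, and is independent of the retained sequence. Averaging (6) over this number changes only the constant $c$.

Let $\mathcal A$ be the event that, in this run, all gaps $\phi_p(x_{p,t})-\phi_p^*$ stay below $\mu\Delta^2/32$ and all loss estimates err by at most $\mu\Delta^2/8$. Its probability is bounded as claimed by (7) and a union bound.

On $\mathcal A$, every model is within $\Delta/4$ of its own minimizer. Hence $\phi_p(x_{p',t})-\phi_p^*>9\mu\Delta^2/32$ for $p'\ne p$, and every participant prefers its own cluster. By induction, Algorithm 1 coincides with the run using true labels on $\mathcal A$. □

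## Appendix C. Proof of Theorem 2

The hard loss resembles a Newton's cradle. Each coordinate strikes the next one, passes on slightly more energy than it received, and stops. Errors caused by the schedule remain in the old coordinates, so they do not accumulate at the moving front.

### C.1. Reduction to Small Friction

Normalize $\eta=1$. For the first claim, take $a=3$ and $\Lambda=\log^2(3m)$. For the second, take $\Lambda=\kappa^{2/a}\log^2(3m)$. Let $W_0$ be a large constant, set $c=W_0^{-3}$, and assume $1\le T\le c\kappa/\Lambda$.

Constants in $O(\cdot)$ depend only on $H,K,\gamma,a$. The notation $o(\cdot)$ refers to $W_0\to\infty$, uniformly in the remaining parameters. Since $D\ge0$, we have $q>1/2$ and

$$\theta:=\frac{1+HD}{2q}\in\Big[\frac12,\,1-\frac\gamma2\Big].$$

Two cases are settled by scalar quadratics, with $x_0=1$.

*Case $L\ge4$.* Take $\phi=Lx^2/2$. Within a round, the cohort means obey the heavy-ball recursion. If $|u|\le2|x|$, one step gives $|x^+|\ge(L-3)|x|\ge|x|$ and $|u^+|=|x-x^+|\le2|x^+|$. By induction, all stored buffers are bounded by $2|x_t|$, and $|x_T|\ge1$.

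*Case $\mu HT\min\{HT,1/\alpha\}\le1/4$.* Take $\phi=\mu x^2/2$. While the iterates lie in $[0,2]$, all buffers are bounded by $2\mu\min\{HT,1/\alpha\}$. The total movement is therefore at most $1/2$, and $x_T\ge1/2$.

In the remaining case, $L<4$, $\alpha<4H\mu T$ and $\mu<4H^2(\mu T)^2$. Set

$$W=\big\lceil W_0\sqrt{\Lambda/L}\,\big\rceil,\qquad\omega^2=\mu+\alpha^{3/2}.$$

Since $\mu T\le cL/\Lambda\le4/(W_0W^2)$, we obtain

$$\begin{gathered}\mu T,\ \alpha=o(W^{-2}),\qquad\omega^2=o(W^{-3}),\qquad\alpha=o(\omega),\\ \log m=o(W),\qquad HT\ge W^2,\qquad L\ge W_0^2/W^2.\end{gathered}\tag{C1}$$

### C.2. A Regularity Event for the Schedule

Put $\Gamma=(D-1+q)/2$.

**Lemma 3.** *There is an event $\mathcal G$ of probability at least $(1-W^{-a})^T$ on which*

$$|v_{t,\tau}|_m\le W^{a+2}e^{-(t-\tau)/4K}\qquad(\tau<t\le T),\tag{C2}$$

*and every interval $I\subset[0,T)$ of at most $30W$ rounds satisfies*

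$$\sum_{\tau,t\in I,\ \tau<t}G(t,\tau)=\Gamma|I|+o(W).\tag{C3}$$

We first record the consequences of (C2). It gives $|G(t,\tau)|\le\bar G(t-\tau)$, where $\bar G(k)=\min\{1,2W^{a+2}e^{-k/4K}\}$. Also, each entry of $v_{t,\tau}$ is bounded by $\min\{1,\sqrt m\,|v_{t,\tau}|_m\}$. Thus

$$\sum_k\bar G(k)=O(\log W),\quad\sum_kk\bar G(k)=O(\log^2W),\quad\sum_{\tau<t}\|v_{t,\tau}\|_\infty=O(\log(mW))=o(W).\tag{C4}$$

**Proof of Lemma 3.** Let $\Theta_t=\sum_{\tau<t}e^{(t-\tau)/2K}|v_{t,\tau}|_m^2$. Assumption 4 gives

$$\mathbb E[\Theta_{t+k}\mid\mathcal F_t]\le Ke^{-k/2K}\Theta_t+O(1).$$

Set $B=\lceil W^{1/8}\rceil$. Divide time into epochs, each consisting of $B^5$ windows of length $B$. Call an epoch good if:

- $\Theta\le W^{2a+3}$ throughout it;
- $\Theta\le W^{a+1}$ at its end;
- the average of $D(I)$ over its windows is within $(K+1)/B$ of $D$.

Condition on any history with $\Theta\le W^{a+1}$ at the start of the epoch. By Markov's inequality and a union bound, the first two conditions fail with probability $o(W^{-a})$. Since $|D(I)|\le B$, Azuma's inequality shows that the third fails with probability at most $2e^{-B/8}$.

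Let $\mathcal G$ be the event that all epochs meeting $[0,T)$ are good. Successive conditioning gives its probability bound, and (C2) is immediate.

In (C3), pairs within a common window of a complete epoch contribute $\Gamma+O(1/B)$ per round on average. By (C4), pairs crossing window boundaries contribute $O(W\log^2W/B)$ in total. The at most two incomplete epochs cause an error $O(B^6\log W)$. All these errors are $o(W)$. □

### C.3. Response to a Prescribed Force

A *profile* is a $C^2$ function $Y$ on $[0,\infty)$ with the following properties:

- $|Y|$, $|Y'|$, $|Y''|$ and the Lipschitz constant of $Y''$ are at most $50$;
- $Y'$ vanishes outside $(s_0,s_0+20)$ for some integer $s_0\ge0$;
- either $s_0=0$ or $Y(0)=0$.

Number the local steps by $k=tH+j$, with $0\le j<H$. The *response* to $Y$ is the scalar run of (1)–(2) from $Y(0)$ and zero buffers, with the gradient at step $k$ replaced by

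$$\omega^2x+f_k,\qquad f_k=-\frac1{qW}\Big(Y'\big(\tfrac{k+1}W\big)-Y'\big(\tfrac kW\big)\Big).\tag{C5}$$

For a given schedule, the response is linear in $Y$.

**Lemma 4.** *On $\mathcal G$, every iterate $x$ of the response at a step $k\le HT$ satisfies:*

*(a) $x=Y((k+\theta)/W)+o(1/W)$ if $k\le(s_0+21)W$;*

*(b) $|x|\le|Y(\infty)|+o(1)$ if $k>(s_0+21)W$.*

**Proof of Lemma 4.** (a) Nothing moves before round $t_0=\lfloor s_0W/H\rfloor$. Let $\mathcal X$ be the largest absolute value of an iterate in the next $22W$ steps. The buffers in this period are $O(1/W+W\omega^2\mathcal X)$, so $\mathcal X=O(1+W^2\omega^2\mathcal X)$. Hence the iterates are $O(1)$ and the buffers are $O(1/W)$.

Each buffer increment is therefore $f_k+O(\omega^2+\alpha/W)$. Summing in (3) gives

$$\bar u_t=-\frac1WY'\Big(\frac{tH}W\Big)+O(\omega^2W+\alpha),\tag{C6}$$

and the error is $o(W^{-2})$ by (C1).

Put $\hat f_t=-Y''(tH/W)/(qW^2)$ and $n_t=[d_t]_t$. For $t_0\le\tau<t$, we have $J_\tau=H\hat f_t+O((t-\tau)W^{-3})$. By (4) and (C4),

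$$n_t=H\hat f_t\sum_{t_0\le\tau<t}G(t,\tau)+o(W^{-2}).$$

Averaging the local updates gives

$$x_{t+1}-x_t=-H\bar u_t-Hn_t-\frac{H(H+1)}2\hat f_t+O(W^{-3}).$$

For $\hat x_t=Y((tH+\theta)/W)$, Taylor's formula gives

$$\hat x_{t+1}-\hat x_t=\frac HWY'\Big(\frac{tH}W\Big)-qH\Big(\frac H2+\theta\Big)\hat f_t+O(W^{-3}).$$

The definition of $\theta$ says precisely that $q(H/2+\theta)=(H+1)/2+H\Gamma$. Consequently, $x_t-\hat x_t$ has increments

$$-H^2\hat f_t\Big(\sum_{t_0\le\tau<t}G(t,\tau)-\Gamma\Big)+o(W^{-2}).$$

The partial sums of the bracket are $o(W)$ by (C3). The supremum and the total variation of $\hat f_t$ are $O(W^{-2})$. Also, $x_{t_0}-\hat x_{t_0}=O(W^{-2})$, because $Y'(s_0)=0$. Summation by parts gives $x_t-\hat x_t=o(1/W)$.

Finally, (4) and (C4) give $\|d_t\|_\infty=o(1/W)$. Thus $x_{i,j}=x_t-j\bar u_t+o(1/W)$, and (C6) proves (a).

(b) Let $t_1$ be the first round with $t_1H\ge(s_0+20)W$. From this round on, $f_k=0$. Define the norm

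$$\rho(x,u)^2=x^2+\frac{u^2}{q\omega^2}-\frac{\alpha xu}{\omega^2}=(1+o(1))\Big(x^2+\frac{u^2}{q\omega^2}\Big).$$

Write $\rho_t=\rho(x_t,\bar u_t)$ and $\rho_t^*=\max_{t_1\le\tau\le t}\rho_\tau$. By (C6) and (C1), $\bar u_{t_1}=o(\omega)$. Part (a) then gives $\rho_{t_1}=|Y(\infty)|+o(1)$.

For $t\ge t_1$, the cohort means follow the linear heavy-ball recursion from $(x_t,\bar u_t+n_t)$. Therefore,

$$J_t=H(\omega^2x_t-\alpha\bar u_t)+O(\omega^3\rho_t+\omega|n_t|),\qquad x_{t+1}=x_t-H\bar u_t+O(\omega^2\rho_t+|n_t|).$$

The derivative of $\rho^2$ along the vector field $(-u,\ q\omega^2x-q\alpha u)$ is exactly $-q\alpha\rho^2$. This field has $\rho$-norm $O(\omega\rho)$. It follows that

$$\rho_{t+1}\le\big(1-\tfrac12Hq\alpha+O(\omega^2)\big)\rho_t+O(|n_t|),\qquad|J_t|=O(\omega^2\rho_t+\omega|n_t|).\tag{C7}$$

By (4), $|n_t|\le\sum_{\tau<t}\bar G(t-\tau)|J_\tau|$. The terms with $\tau<t_1$, summed over all $t\ge t_1$, total $O(W^{-2}\log^2W)$. For the other terms, substitute (C7). The resulting dependence on earlier values of $|n|$ has total weight $O(\omega\log W)\le1/2$. Iterating this inequality gives

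$$|n_t|\le e_t+O(\omega^2\log W)\rho_t^*,\qquad e_t\ge0,\qquad\sum_te_t=o(1).$$

Since $\sqrt\alpha\log W=o(1)$, the friction term in (C7) absorbs the part $\alpha^{3/2}$ of $\omega^2$. Hence

$$\rho_{t+1}^*\le\big(1+O(\mu\log W)\big)\rho_t^*+O(e_t).$$

As $\mu T\log W=o(1)$, we obtain $|x_t|\le|Y(\infty)|+o(1)$ for $t_1\le t\le T$. Every stored buffer is zero or equals some $w_\tau=\bar u_\tau+n_\tau+J_\tau=o(1)$. So the local iterates are within $o(1)$ of $x_t$. □

### C.4. The Hard Loss

**Reference motion.** Let $h(s)=\max\{0,\min\{s,1,4-s\}\}$, whose integral is $3$. Define $\Pi$ on $\mathbb R$ by

$$\Pi''=-2h,\qquad\Pi(0)=0,\qquad\Pi'(0)=3.$$

Then $\Pi(4-s)=\Pi(s)$, and $\Pi$ increases up to $\Pi(2)=11/3$. Moreover, $\Pi'\ge3/2$ on $(-\infty,5/4]$.

Put $\sigma_l=4l+5$. Define profiles with zero initial derivative by

$$\begin{aligned}Y_1(0)&=-56/3,&Y_1''(s)&=2h(s+2)-h(s-\sigma_1),\\Y_l(0)&=0,&Y_l''(s)&=h(s-\sigma_{l-1})-h(s-\sigma_l)\qquad(l\ge2).\end{aligned}$$

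Each $Y_l$ is nondecreasing. It satisfies $Y_l(\sigma_l)=6$ and $Y_l'(\sigma_l)=3$, and it equals $12$ from time $\sigma_{l+1}$ on. Integration gives

$$-Y_1(s)-15=\Pi(s+2)\ \text{ on }[0,9],\qquad Y_l(s)-Y_{l+1}(s)-6=\Pi(s-\sigma_l)\ \text{ on }[\sigma_l,\sigma_{l+1}].\tag{C8}$$

For $s$ outside $[\sigma_l,\sigma_{l+1}]$,

$$Y_l(s)-Y_{l+1}(s)-6\le-2\min\{1,\operatorname{dist}(s,[\sigma_l,\sigma_{l+1}])\}.\tag{C9}$$

**A staircase force.** Let $\lambda=(1-\theta)/2\ge\gamma/4$. Define a convex function $\psi$ through its continuous, nondecreasing derivative. This derivative is linear on each interval of radius $\lambda/W$ around the points $\Pi(k/W)$, $0\le k\le W$. Outside these intervals, it equals:

- $0$ to the left of $\Pi(0)$;
- $(k+\frac12)/W$ between $\Pi(k/W)$ and $\Pi((k+1)/W)$, for $0\le k<W$;
- $1$ to the right of $\Pi(1)$.

Thus $\psi'$ is $1/(2\lambda)$-Lipschitz.

Every time $(k+\theta)/W$ is at distance at least $2\lambda/W$ from $\mathbb Z/W$. This is where the condition $HD<2q-1$ is essential. It follows that $\Pi((k+\theta)/W)$ is at distance at least $3\lambda/W$ from the centers of the intervals above. Using the symmetry of $\Pi$ and $h$, we get, for every integer $k$,

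$$\Big|z-\Pi\Big(\frac{k+\theta}W\Big)\Big|\le\frac{2\lambda}W\quad\Longrightarrow\quad\psi'(z)=h\Big(\frac{k+1/2}W\Big)=W\int_{k/W}^{(k+1)/W}h.\tag{C10}$$

**The loss.** Let $r=\sqrt{1+\lambda/(12W)}$ and $N=HT+2$. For $x\in\mathbb R^N$, write $y_l=r^{1-l}x^{(l)}$, and set

$$\phi(x)=\frac{\omega^2}2\|x\|^2+\frac1{qW^2}\Big(2\psi(-y_1-15)+\sum_{l=1}^{N-1}r^{2l-2}\psi(y_l-r^2y_{l+1}-6)\Big).$$

This function is $\mu$-strongly convex, and its minimizer is $0$. If $\mathbf e_l$ are the coordinate vectors, the $l$-th summand has Hessian $\psi''\cdot(\mathbf e_l-r\mathbf e_{l+1})(\mathbf e_l-r\mathbf e_{l+1})^\top$ almost everywhere. So the smoothness constant of $\phi$ is $O(W^{-2})$, which is at most $L$ by (C1). Start at $x_0=-\frac{56}3\mathbf e_1$.

For $1<l<N$,

$$r^{1-l}\partial_l\phi=\omega^2y_l+\frac{\psi'(y_l-r^2y_{l+1}-6)-\psi'(y_{l-1}-r^2y_l-6)}{qW^2}.\tag{C11}$$

For $l=1$, the subtracted term is $2\psi'(-y_1-15)$. For $l=N$, the first term in the numerator is absent.

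**The algorithm follows the reference motion.** Work on $\mathcal G$, and let each $y_l$ be the response to $Y_l$. We check that these responses also solve the actual recursion.

By linearity, $y_l-r^2y_{l+1}$ is the response to the profile $Y_l-r^2Y_{l+1}$. This profile differs from $Y_l-Y_{l+1}$ by at most $12(r^2-1)=\lambda/W$, and its final value is $o(1)$. While Lemma 4(a) applies, (C8)–(C10) show that every participant at step $k$ has

$$\psi'(y_l-r^2y_{l+1}-6)=h\Big(\frac{k+1/2}W-\sigma_l\Big).$$

Afterwards, Lemma 4(b) makes the argument of $\psi'$ equal to $-6+o(1)$, so both sides vanish.

In the same way, $\psi'(-y_1-15)=h((k+\frac12)/W+2)$. Here Lemma 4(b) gives $-y_1-15\le-3+o(1)$ at late times.

Since $\sigma_NW>HT$, (C11) equals the prescribed gradient (C5) in every coordinate and at every step. By induction, the responses are the actual iterates.

**The final error.** Put $s=(HT+\theta)/W\ge W$, and choose $l$ with $\sigma_l\le s<\sigma_{l+1}$. Then $Y_l(s)\ge6$ and $l-1\ge T/(8W)$. By Lemma 4(a), on $\mathcal G$,

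$$\|x_T\|^2\ge25\,r^{2l-2}\ge\frac1{16}\exp\Big(\frac{\lambda T}{200W^2}\Big)\|x_0\|^2.$$

Lemma 3 gives $\mathbb P(\mathcal G)\ge e^{-2T/W^3}$. For large $W_0$, the growth factor outweighs this probability, which proves (8). For the second claim, the choice of $\Lambda$ gives $W^a\ge2\kappa\ge2T$, so $\mathbb P(\mathcal G)\ge1-TW^{-a}\ge1/2$. □
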